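\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Athena}{\textsc{Athena}\xspace}
\newcommand{\Minerva}{\textsc{Minerva}\xspace}
\newcommand{\Bravo}{\textsc{Bravo}\xspace}
\newcommand{\Prov}{\textsc{Providence}\xspace}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Price of an Overstated Margin in\\ \Athena-Type Ballot Polling Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \Athena class of ballot polling audits and its successor \Prov limit risk by keeping the risk of each round at most $\alpha$ times its stopping probability. These audits are known to be efficient when the tally is exactly as announced. We determine how well audits of this type can do when the announced winner did win, but by a smaller margin $x$. We consider two candidates and deterministic audits that sample with replacement, and we fix the risk limit $\alpha$ and the announced margin $\mu$.

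For pre-determined round schedules, the answer is an eighth power. Consider any audit that satisfies the round-by-round inequality and compares the cumulative tally with a threshold. For each $\varepsilon>0$ there are margins $x\to0$ at which $x^{-8+\varepsilon}$ draws confirm the outcome with probability at most $\alpha+o(1)$. The exponent is sharp: \Minerva needs $O(x^{-8})$ draws on average if the growth factor of the sample is squared after every round.

Now let round sizes depend on the sample, and let the inequality hold for each history, as in \Prov. The infimum of $\limsup_{x\to0}x^4E_x[\text{draws}]/\ln(1/x)$ over all such audits is exactly $64(1-\alpha)\ln\frac1{1-\mu^2}$. By comparison, classical tests that are free of the inequality need $O(x^{-2}\ln\ln(1/x))$ draws.

Finally, if the sample grows by a fixed factor $a$ per round and $\mu\le\min\{\frac12,\frac{a-1}2\}$, we find the true margin below which \Minerva may never stop. For small $\mu$ it is about $\mu/(1+\sqrt a)$, against about $\mu/2$ for \Bravo.
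\end{abstract}

\section{Introduction}
A ballot polling audit draws random ballots until it has enough evidence for the announced outcome. Zag\'orski, McClearn, Morin, McBurnett and Vora \cite{athena} observed that \Bravo \cite{bravo} is wasteful when ballots arrive in large rounds. Their audits \Minerva and \Athena replace its likelihood ratio by a ratio of tails, and they roughly halve the first round needed for a $90\%$ stopping probability, compared with applying \Bravo at the end of the round. Broadrick, Vora and Zag\'orski \cite{providence} later introduced \Prov, which also allows round sizes to depend on the sample.

One inequality makes all these audits risk-limiting. Let $R_j$ be the probability of stopping in round $j$ if the election is tied, and $S_j$ the same probability if the tally is as announced. The audits ensure that
\begin{equation}\label{eq:balance}
R_j\le\alpha S_j\qquad\text{for every round } j,
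\end{equation}
and summing over $j$ bounds the risk by $\alpha$.

\subsection{Problem}
The audits of \cite{athena} have zero error of the second kind: if the tally is as announced, they stop with probability one. However, a tally can be wrong while the winner is right, and a good audit should confirm such an outcome too. \Bravo may never stop if the true margin is less than about half the announced one.

We ask how far the guarantees of \cite{athena} can be improved in this direction. Can a tail-ratio audit confirm every correct outcome? If so, how many ballots does it need, given the best round schedule and the best stopping rule that (\ref{eq:balance}) permits?

\subsection{Our Contributions}
We study two families, defined in Section \ref{sec:class}. \emph{Threshold-balanced} audits have a pre-determined schedule, compare the cumulative tally with a threshold, and satisfy (\ref{eq:balance}). \emph{History-balanced} audits satisfy (\ref{eq:balance}) separately for each history of earlier rounds. Together, the families contain \Minerva, \Athena, \Prov and both round-by-round versions of \Bravo. The risk limit $\alpha$ and the announced margin $\mu$ are fixed, and $x$ is the true margin.

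\begin{enumerate}
\item We prove that no audit in either family, on any pre-determined schedule, has expected sample size $O(x^{-\gamma})$ as $x\to0$ for some $\gamma<8$ (Theorem \ref{thm:lower8}).
\item We give a schedule on which \Minerva has expected sample size $O(x^{-8})$, with any first round size (Theorem \ref{thm:upper8}). We also show that \Minerva confirms every correct outcome with probability one if and only if the growth factors of its schedule are unbounded (Corollary \ref{cor:unbounded}).
\item For history-balanced audits with adaptive round sizes, we prove that the best possible bound has order $x^{-4}\ln(1/x)$, and we find the optimal constant. \Prov comes arbitrarily close to it with an explicit rule for round sizes (Theorems \ref{thm:lower4} and \ref{thm:upper4}).
\item For geometric schedules, we find the true margin below which \Minerva and \Prov may never stop (Theorem \ref{thm:geometric}). For \Minerva we assume $\mu\le\min\{\frac12,\frac{a-1}2\}$, where $a$ is the growth factor. The default reported for the Arlo audit software is $a=2.5$ \cite{providence}, which gives about $0.39\mu$ for small $\mu$.
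\end{enumerate}

The lower bounds are asymptotic, and hold along sequences of margins that depend on the audit. They concern the two families above; other risk-limiting audits can do much better (Example \ref{ex:escape}). The model has no cap on the number of draws, so a very large sample should be read as a full hand count.

\subsection{Organization}
Section \ref{sec:model} gives the model and earlier work, and Section \ref{sec:problem} illustrates the problem. Section \ref{sec:informal} explains the exponents informally. The two families are defined in Section \ref{sec:class}, and the results are stated in Section \ref{sec:results}. We conclude in Section \ref{sec:conc}. The Appendix contains the proofs.

\section{The Model}\label{sec:model}
\subsection{Ballots and Audits}
There are two candidates, every ballot is valid, and draws are made with replacement. Under $P_x$, each draw shows the announced winner with probability $(1+x)/2$. Thus $P_0$ is the tie and $P_\mu$ is the announced tally. We fix $\alpha,\mu\in(0,1)$.

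Let $W_n$ be the announced winner's \emph{lead} after $n$ draws, that is, winner ballots minus loser ballots. We call $W_n/n$ the \emph{sample margin}.

An audit has cumulative round sizes $n_1<n_2<\cdots$. After each round it either stops and confirms the outcome, or chooses the next round size. Both decisions are deterministic functions of the ballots seen so far. The schedule is \emph{pre-determined} if the $n_j$ are constants. We write $J$ for the round in which the audit stops and $N=n_J$ for the number of draws; both are infinite if it never stops. As in \cite{athena}, the risk is $P_0[N<\infty]$.

Put
\[
z=\artanh\mu,\qquad L=\ln\frac1{1-\mu^2},\qquad \theta=\frac L{2z}.
\]
Then $0<\theta<\mu$, and $\theta/\mu\to\frac12$ as $\mu\to0$. The likelihood ratio of $P_\mu$ to $P_0$ after $n$ draws is
\[
\sigma_n=\exp(zW_n-Ln/2)=\exp\big(z(W_n-\theta n)\big).
\]

\subsection{Related Work}
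\emph{End-of-round} \Bravo stops when $\sigma_{n_j}\ge1/\alpha$. \emph{Selection-ordered} \Bravo stops when $\sigma_n\ge1/\alpha$ for some $n\le n_j$.

\begin{definition}[\Minerva and \Athena \cite{athena}]
For a pre-determined schedule, let
\[
\tau_j(w)=\frac{P_\mu[J\ge j,\ W_{n_j}\ge w]}{P_0[J\ge j,\ W_{n_j}\ge w]}.
\]
\Minerva stops in round $j$ if $\tau_j(W_{n_j})\ge1/\alpha$. \Athena computes $\tau_j$ from its own $J$, and also requires $\sigma_{n_j}\ge1/\delta$, for a fixed $\delta\ge\alpha$.
\end{definition}

We use two facts from \cite[Theorems 1, 2 and 6]{athena}. First, $\tau_j$ is increasing on the leads that are possible in round $j$. Second, both audits stop whenever $\sigma_{n_j}\ge1/\alpha$.

\begin{definition}[\Prov \cite{providence}]
Suppose that round $j$ has $m$ new ballots, and that the lead among them is $w$. \Prov stops if
\[
\omega_j=\sigma_{n_{j-1}}\,\frac{P_\mu[W_m\ge w]}{P_0[W_m\ge w]}\ge\frac1\alpha,
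\]
where $n_0=0$. The fraction is increasing in $w$, and $\omega_j\ge\sigma_{n_j}$.
\end{definition}

The sample size estimates in \cite{athena,providence} assume the announced tally. It is well known that tests tuned to that tally suffer when it is wrong; see RiLACS \cite{rilacs} and ALPHA \cite{alpha}, which avoid the problem by using martingales that do not commit to one alternative. For unrestricted tests of power one, the optimal order $x^{-2}\ln\ln(1/x)$ goes back to Farrell \cite{farrell}; see also Darling and Robbins \cite{darling}. We know of no earlier determination of the corresponding rates for tail-ratio audits.

Our lower bound for pre-determined schedules is a reduction to \emph{online bidding}. The optimal deterministic competitive ratio for that problem, $4$, is a classical fact; see Chrobak, Kenyon, Noga and Young \cite{bidding}. We include its standard proof as Lemma \ref{lem:bidding}. The tail bounds and the change of measure that we use are also standard.

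\section{The Problem}\label{sec:problem}
Inequality (\ref{eq:balance}) implies that
\begin{equation}\label{eq:left}
P_0[n_j<N<\infty]\le\alpha\,P_\mu[N>n_j].
\end{equation}
So the more likely an audit is to have finished under the announced tally, the less risk it can spend afterwards.

\begin{example}[The Risk Left After One Round]\label{ex:left}
Take the parameters used in the examples of \cite{athena}: $\alpha=0.1$, an announced share of $75\%$, and $n_1=50$. \Minerva stops on $31$ or more winner ballots, which gives $S_1\approx0.986$ and $R_1\approx0.059$. About $0.04$ of the risk limit is unspent, but (\ref{eq:left}) allows all later rounds together only about $0.0014$. If the true share is $55\%$, about four audits in five reach those later rounds.
\end{example}

\begin{example}[Giving Up the Inequality]\label{ex:escape}
Let $n_j=2^{j-1}n_1$, and suppose that the risk of \Minerva is at most $\alpha-\varepsilon$. Example \ref{ex:left} permits $\varepsilon=0.03$, and in general one can run \Minerva with risk limit $\alpha-\varepsilon$. Following the classical construction of tests of power one, stop when \Minerva does or when
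\[
W_{n_j}\ge\sqrt{2n_j\ln\big(j(j+1)/\varepsilon\big)}.
\]
By Hoeffding's inequality, the added risk is at most $\sum_j\varepsilon/(j(j+1))=\varepsilon$. Once $n_j$ exceeds a constant times $x^{-2}\ln\ln(1/x)$, the new threshold is below $n_jx/2$, and then $P_x[J>j]\le e^{-n_jx^2/8}$. Hence $E_xN=O(x^{-2}\ln\ln(1/x))$.
\end{example}

Neither rounds nor a pre-determined schedule therefore prevents the classical rate. The larger exponents below are the cost of (\ref{eq:balance}).

\section{An Introduction to the Bounds}\label{sec:informal}
This section is informal. Suppose that $x$ is small and that \Minerva has drawn $s$ ballots without stopping. The risk left by (\ref{eq:left}) is exponentially small in $s$. To reject a tie at that level after $n$ draws, the lead must be of order $\sqrt{sn}$. The actual lead is about $xn$, so the audit needs $n/s$ to be of order $x^{-2}$. Its success depends on the \emph{growth factor} of the round, however large the sample already is.

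A pre-determined schedule is thus a list of guesses at $x^{-2}$, and the final sample size is the product of all guesses up to the first adequate one. After taking logarithms this becomes online bidding, in which one pays the sum of all bids up to the first that exceeds a hidden value. Doubling the bids costs up to four times that value, and no strategy does better. Here this means squaring the growth factors, at a cost of $(x^{-2})^4$.

An adaptive audit can first estimate $x$ from $s$ ballots. It can then draw one round of about $Ls/y^2$ ballots, enough for a cautious margin $y<x$. If the true margin is just below $y$, this round fails, and the next one is larger than $y^{-4}$ by a factor of order $s$. Such a mistake must therefore have probability at most about $1/s$, which requires $s(x-y)^2/2\ge\ln s\approx2\ln(1/x)$. The best choice is $y=x/2$, and the cost is $64Lx^{-4}\ln(1/x)$.

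\section{The Class of Balanced Audits}\label{sec:class}
\begin{definition}[Threshold-Balanced Audit]
An audit is \emph{threshold-balanced} if its schedule is pre-determined, there are constants $b_j$ such that it stops in the first round with $W_{n_j}\ge b_jn_j$, and $P_0[J=j]\le\alpha P_\mu[J=j]$ for all $j$.
\end{definition}

\Minerva, \Athena and end-of-round \Bravo are threshold-balanced \cite{athena}. The definition allows any other thresholds that satisfy (\ref{eq:balance}), including ones that depend on future round sizes or that never stop in some rounds.

\begin{definition}[History-Balanced Audit]
A \emph{history} is a sequence of ballots, possibly empty, after which the audit begins a new round. An audit is \emph{history-balanced} if, for every history $h$,
\[
P_0[h\text{ occurs and the next round stops}]\le\alpha\,P_\mu[h\text{ occurs and the next round stops}].
\]
\end{definition}

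Such an audit may choose round sizes adaptively and may use the selection order. Its stopping rule need not be monotone. \Prov is history-balanced by the definition of $\omega_j$. So are both versions of \Bravo, because the likelihood ratio is at least $1/\alpha$ at the draw that makes them stop.

We call an audit of either kind \emph{balanced}. Every balanced audit has risk at most $\alpha$.

\section{Sample Size Properties of Balanced Audits}\label{sec:results}
\subsection{An outline of the proofs}
Lemma \ref{lem:wait} shows that an unsuccessful attempt to stop after $s$ draws forces the audit to wait for order $s/x^2$ draws. Lemma \ref{lem:leap} deduces that the audit needs one very large growth factor. Online bidding then gives the exponent $8$. For adaptive schedules, we take a round that is likely to be drawn at margin $x$, and examine it at a smaller margin for which it just fails. Both upper bounds come from direct estimates of the tail ratios. For geometric schedules, we show that the thresholds of \Minerva converge to the fixed point of a large deviation recursion.

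\subsection{Notation}
Constants may depend on $\alpha$, $\mu$, the audit and fixed auxiliary parameters, but never on the true margin. The growth factor of round $j\ge2$ is $g_j=n_j/n_{j-1}$. Let $\beta=(\theta+\mu)/2$.
\begin{itemize}
\item For a threshold-balanced audit, the \emph{checkpoints} are the $n_j$ with $b_j\le\beta$, and we put $L^*=(\mu-\beta)^2$.
\item For a history-balanced audit, every $n_j$ is a checkpoint, and we put $L^*=L$.
\end{itemize}
Either convention may be used for an audit of both kinds.

Fix $0<\kappa<L^*$. We say that the audit \emph{ends with an $x$-leap} if $N$ is a checkpoint other than the first, and $N>\kappa s/x^2$, where $s$ is the preceding checkpoint.

\subsection{The cost of an unsuccessful round}
\begin{lemma}\label{lem:wait}
For a balanced audit there are $c,C>0$ such that, for all sufficiently small $x>0$ and all $M\ge1$,
\[
P_x\big[s<N\le\kappa s/x^2\text{ for some checkpoint }s\ge M\big]\le Ce^{-cM}.
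\]
\end{lemma}

\begin{lemma}\label{lem:leap}
As $x\to0$, the $P_x$-probability that a balanced audit stops but does not end with an $x$-leap is at most $\alpha+o(1)$.
\end{lemma}

\subsection{Pre-determined round schedules}
\begin{theorem}\label{thm:lower8}
For every balanced audit with a pre-determined schedule and every $\gamma<8$,
\[
\liminf_{x\downarrow0}P_x[N\le x^{-\gamma}]\le\alpha.
\]
In particular, $E_xN$ is not $O(x^{-\gamma})$ for any $\gamma<8$.
\end{theorem}

\begin{theorem}\label{thm:upper8}
Choose any $n_1$, and let $g_2=2$ and $g_{j+1}=g_j^2$. On this schedule, \Minerva satisfies $E_xN=O(x^{-8})$ for $0<x\le1$.
\end{theorem}

\begin{corollary}\label{cor:unbounded}
On a pre-determined schedule, \Minerva has $P_x[N<\infty]=1$ for every $x>0$ if and only if $\sup_jg_j=\infty$.
\end{corollary}

\subsection{Adaptive round schedules}
\begin{theorem}\label{thm:lower4}
Every history-balanced audit satisfies
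\[
\limsup_{x\downarrow0}\frac{x^4\,E_xN}{\ln(1/x)}\ge64(1-\alpha)L.
\]
\end{theorem}

\begin{definition}[The $(q,n_1)$-Schedule]
Let $1<q\le2$ and $r(n)=q\sqrt{2\ln(n)/n}$. Begin with $n_1$ ballots. After a round that ends at $s$ draws, with sample margin $\hat x=W_s/s$, continue as follows.
\begin{itemize}
\item If $\hat x<2r(s)$, draw a \emph{short} round, which brings the total to $\lceil qs\rceil$.
\item Otherwise put $y=\frac12\min\{\hat x,\mu\}$, and draw a \emph{long} round of $\lceil q^2Ls/y^2\rceil$ new ballots.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:upper4}
For every $\varepsilon>0$ there are $q$ and $n_1$ such that \Prov with the $(q,n_1)$-schedule satisfies
\[
\limsup_{x\downarrow0}\frac{x^4\,E_xN}{\ln(1/x)}\le64(1-\alpha)L+\varepsilon.
\]
\end{theorem}

\subsection{Geometric round schedules}
An audit has \emph{critical margin} $x_c$ if $P_x[N<\infty]=1$ for $x>x_c$, and $P_x[N<\infty]<1$ for $0<x<x_c$. Let
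\[
I_x(y)=\frac{1+y}2\ln\frac{1+y}{1+x}+\frac{1-y}2\ln\frac{1-y}{1-x}.
\]
For $a\ge1$, let $\theta_a$ be the unique root in $(0,\mu)$ of $aI_0(y)=I_\mu(y)$. Since $I_0(y)-I_\mu(y)=z(y-\theta)$, we have $\theta_1=\theta$. Since $I_x(y)\sim(x-y)^2/2$ for small $x$ and $y$, we have $\theta_a/\mu\to1/(1+\sqrt a)$ as $\mu\to0$.

\begin{theorem}\label{thm:geometric}
Consider a pre-determined schedule with $g_j\to a\in(1,\infty)$.
\begin{enumerate}
\item If $\mu\le\min\{\frac12,\frac{a-1}2\}$, the critical margin of \Minerva is $\theta_a$.
\item The critical margin of \Prov is $\theta_a$.
\item The critical margin of \Athena is $\theta$.
\end{enumerate}
\end{theorem}

For an announced share of $75\%$ and $a=2.5$, the critical share is about $60.2\%$ for \Minerva and \Prov, and about $63.1\%$ for \Athena.

\section{Conclusion}\label{sec:conc}
The guarantee of zero error of the second kind can be extended from the announced tally to every correct outcome, without changing the \Minerva stopping rule. Among balanced audits with pre-determined schedules, the best exponent of the inverse true margin is $8$, and \Minerva attains it. For history-balanced audits, adaptive round sizes lower the exponent to $4$, and \Prov approaches the best constant.

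To approach the classical exponent $2$, an audit must leave both families. Example \ref{ex:escape} shows that reserving a small part of the risk limit is enough. We have not treated sampling without replacement, randomized audits, or the critical margin of \Minerva outside the range of Theorem \ref{thm:geometric}.

\appendix
\section{Proofs}
\subsection{Preliminaries}
We use Hoeffding's inequality in its maximal form \cite{hoeffding}: for $w\ge0$,
\[
P_x\Big[\max_{k\le n}(W_k-kx)\ge w\Big]\le e^{-w^2/(2n)}.
\]
We also use the Cram\'er--Chernoff theorem: for $x<y<1$, the probability $P_x[W_n\ge yn]$ is at most $e^{-nI_x(y)}$, and equals $e^{-n(I_x(y)+o(1))}$ as $n\to\infty$. Both results have symmetric versions for lower tails.

\begin{lemma}\label{lem:change}
For every $q>1$ there are $d>1$ and $x_0>0$ with the following property. If $x,y\in[0,x_0]$ and the event $A$ is determined by the first $n$ ballots, then
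\[
P_x[A]^d\le P_y[A]\,e^{qn(x-y)^2/2}.
\]
\end{lemma}
\begin{proof}
Choose $1<k<q$ and put $d=k/(k-1)$. The likelihood ratio of $P_x$ to $P_y$ for one ballot is $1+U$, where $U=\pm(x-y)/(1\pm y)$. We have $E_yU=0$ and $E_yU^2=(x-y)^2/(1-y^2)$. For small $x_0$, Taylor's formula therefore gives
\[
E_y(1+U)^k\le e^{q(k-1)(x-y)^2/2}.
\]
By H\"older's inequality, $P_x[A]\le P_y[A]^{1/d}\big(E_y(1+U)^k\big)^{n/k}$. Raise this to the power $d$.
\end{proof}

\begin{lemma}[Online bidding; see \cite{bidding}]\label{lem:bidding}
Let $0\le T_1<T_2<\cdots$ be a finite or infinite sequence. Let $F(u)$ be the first $T_i$ with $i\ge2$ and $T_i-T_{i-1}>u$, or $\infty$ if there is none. Then $\limsup_{u\to\infty}F(u)/u\ge4$.
\end{lemma}
\begin{proof}
Suppose that $F(u)\le\rho u$ for all $u\ge u_0$, where $\rho<4$. Then the increments are unbounded. Let $u_1<u_2<\cdots$ be the increments that exceed $u_0$ and all earlier increments, and put $V_k=u_1+\cdots+u_k$. Then
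\[
V_{k+1}\le F(u_k)\le\rho(V_k-V_{k-1}).
\]
The ratios $v_k=V_k/V_{k-1}$, for $k\ge2$, thus satisfy $v_{k+1}\le\rho(1-1/v_k)\le(\rho/4)v_k$. This forces $v_k\to0$, although $v_k>1$.
\end{proof}

\begin{lemma}\label{lem:survive}
A threshold-balanced audit never stops on a sample consisting only of loser ballots. If $-1<y<\liminf b_j$ and $y<1$, then $P_y[N=\infty]>0$. If $y>\liminf b_j$, then $P_y[N=\infty]=0$.
\end{lemma}
\begin{proof}
If $b_j\le-1$ for some $j$, the audit always stops and has risk $1$. This proves the first claim.

For the second, choose $y'>y$ and $i$ such that $b_j>y'$ for all $j>i$. With positive probability, the first $n_i$ ballots are all for the loser. Independently and with positive probability, the walk $W_n-W_{n_i}-y'(n-n_i)$, $n\ge n_i$, never exceeds $0$, since its drift is negative. The audit then never stops.

The third claim follows from the law of large numbers, along a subsequence on which $b_j$ tends to its lower limit.
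\end{proof}

For \Minerva we fix the thresholds as follows. The possible leads in round $j$ are $-n_j,-n_j+2,\ldots$, up to some maximum. Let $b_jn_j-2$ be the largest of them at which \Minerva does not stop. At this lead $\sigma_{n_j}<1/\alpha$, so
\begin{equation}\label{eq:belowbravo}
b_j\le\theta+O(1/n_j).
\end{equation}

\subsection{Proofs of the cost of an unsuccessful round}
\begin{proof}[Proof of Lemma \ref{lem:wait}]
Choose $q>1$ and $\eta>0$ such that $q\kappa+2z\eta<L^*$. For an integer $s\ge1$, let $A_s$ be the event that $s$ is a checkpoint, $W_s\le\eta s$, and $s<N\le\kappa s/x^2$. We claim that
\begin{equation}\label{eq:null}
P_0[A_s]\le e^{z\eta s-L^*s/2}.
\end{equation}
For a threshold-balanced audit and a checkpoint $s$, inequality (\ref{eq:left}) gives
\[
P_0[A_s]\le P_\mu[N>s]\le P_\mu[W_s<\beta s]\le e^{-(\mu-\beta)^2s/2}.
\]
For a history-balanced audit, let $h$ be a history of length $s$ with $W_s\le\eta s$. Summing the defining inequality over $h$ and all histories that extend it gives
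\[
P_0[h,\ N<\infty]\le\alpha P_\mu[h]\le e^{z\eta s-Ls/2}P_0[h].
\]
Summing over $h$ proves (\ref{eq:null}).

The event $A_s$ is determined by the first $\lfloor\kappa s/x^2\rfloor$ ballots. Lemma \ref{lem:change} with $y=0$ gives
\[
P_x[A_s]^d\le e^{-(L^*-2z\eta-q\kappa)s/2}.
\]
Also $P_x[W_s>\eta s]\le e^{-\eta^2s/8}$ when $x\le\eta/2$. The lemma follows by summing $P_x[A_s]+P_x[W_s>\eta s]$ over $s\ge M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:leap}]
Fix $M$. There is a constant $M'\ge M$ that bounds the first checkpoint at or after $M$, whenever that checkpoint exists. For a pre-determined schedule this is clear. For an adaptive one, it holds because only finitely many histories are shorter than $M$. As $x\to0$,
\[
P_x[N\le M']\to P_0[N\le M']\le\alpha.
\]

Suppose that $M'<N<\infty$ and that the audit does not end with an $x$-leap. If $N$ is a checkpoint, the preceding checkpoint is at least $M$, and the event of Lemma \ref{lem:wait} occurs. If $N$ is not a checkpoint, then $W_N>\beta N$. For small $x$, these two cases have total probability at most
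\[
Ce^{-cM}+\sum_{n\ge M}e^{-\beta^2n/8}.
\]
Let $x\to0$, and then $M\to\infty$.
\end{proof}

\subsection{Proofs for pre-determined round schedules}
\begin{proof}[Proof of Theorem \ref{thm:lower8}]
The checkpoints are constants. Let $T_1<T_2<\cdots$ be their logarithms, and put $u=\ln(\kappa/x^2)$. If the audit ends with an $x$-leap, then $\ln N\ge F(u)$. Since $u\sim2\ln(1/x)$, Lemma \ref{lem:bidding} gives a sequence $x\to0$ along which $F(u)>\gamma\ln(1/x)$. Along this sequence, an audit that stops with $N\le x^{-\gamma}$ does not end with an $x$-leap. Lemma \ref{lem:leap} now proves the first claim.

Apply the first claim with $\gamma<\gamma'<8$. It gives $E_xN\ge(1-\alpha-o(1))x^{-\gamma'}$ along a sequence, which proves the second.
\end{proof}

\begin{lemma}\label{lem:minerva}
There is a constant $B\ge2$, depending only on $\alpha$ and $\mu$, such that \Minerva satisfies $P_x[J>j]\le e^{-n_jx^2/8}$ whenever $0<x\le1$, $j\ge2$ and $g_j\ge B/x^2$.
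\end{lemma}
\begin{proof}
Write $s=n_{j-1}$ and $n=n_j$. Put $B_0=2\ln\frac4{\alpha(1-\mu)}$ and $y=\sqrt{B_0/g_j}$. By Hoeffding's inequality,
\[
P_0[W_n\ge yn]\le e^{-B_0s/2}\le\frac\alpha2\Big(\frac{1-\mu}2\Big)^s.
\]
A sample that begins with $s$ loser ballots reaches round $j$, by Lemma \ref{lem:survive}. Hence
\[
P_\mu[J\ge j,\ W_n\ge yn]\ge\Big(\frac{1-\mu}2\Big)^sP_\mu[W_{n-s}\ge yn+s].
\]
As $g_j\to\infty$, we have $n-s\to\infty$ and $(yn+s)/(n-s)\to0$, uniformly in $s$. So the last probability is at least $\frac12$ if $B$ is large enough.

The tail ratio at $yn$ is then at least $1/\alpha$. By monotonicity, \Minerva has stopped by round $j$ whenever $W_n\ge yn$. If also $B\ge4B_0$, then $y\le x/2$, and Hoeffding's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper8}]
By induction, $n_j=n_1g_j^2/2$ for $j\ge2$. Let $i\ge2$ be the first index with $g_i\ge B/x^2$. Then $g_i\le(B/x^2)^2$, and so $n_i\le n_1B^4x^{-8}$. For $j\ge i$ we have $n_jx^2\ge Bg_j/2\ge g_j$. Lemma \ref{lem:minerva} gives
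\[
E_xN\le n_i+\sum_{j\ge i}n_{j+1}P_x[J>j]\le n_1B^4x^{-8}+n_1\sum_{j\ge2}g_j^4e^{-g_j/8}.
\]
The last sum is a finite constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbounded}]
If the $g_j$ are unbounded, then for each $x>0$ Lemma \ref{lem:minerva} applies to infinitely many $j$, so $P_x[N=\infty]=0$.

Suppose that they are bounded. By (\ref{eq:belowbravo}), all but finitely many $n_j$ are checkpoints, so the ratios of consecutive checkpoints are bounded. For small $x$ no $x$-leap is possible, and Lemma \ref{lem:leap} gives $P_x[N<\infty]\le\alpha+o(1)$.
\end{proof}

\subsection{Proofs for adaptive round schedules}
In this subsection $\lambda=\ln(1/x)$, and limits are taken as $x\to0$ unless stated otherwise.

\begin{proof}[Proof of Theorem \ref{thm:lower4}]
We may assume that the upper limit is finite. Then, for all small $y>0$,
\begin{equation}\label{eq:assume}
E_yN=O\big(y^{-4}\ln(1/y)\big).
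\end{equation}
Fix $0<\kappa<L$ and $q>1$, and take $d$ from Lemma \ref{lem:change}. Markov's inequality gives $P_x[N>x^{-5}]\to0$. By Lemma \ref{lem:leap}, the event $G$ that the audit ends with an $x$-leap and $N\le x^{-5}$ satisfies $P_x[G]\ge1-\alpha-o(1)$.

For $u,v\in\{1,q,q^2,\ldots\}$, say that round $j\ge2$ has \emph{type} $(u,v)$ if
\[
u/q<n_{j-1}\le u\qquad\text{and}\qquad v/q<g_j\le v.
\]
On $G$, the last round has one of $O(\lambda^2)$ types, each with $u,v\le qx^{-5}$ and $v>\kappa/x^2$. Call a type \emph{likely} if, with $P_x$-probability at least $\lambda^{-3}$, the event $G$ occurs and the last round has that type. The remaining types account for probability $o(1)$ within $G$.

Fix a likely type $(u,v)$; the estimates below are uniform in this choice. Let $A$ be the event that the audit draws some round of this type. The size of a round is chosen before it is drawn, so $A$ is determined by the first $\lfloor u\rfloor$ ballots. For all small $y$, Lemma \ref{lem:change} gives
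\begin{equation}\label{eq:transfer}
\lambda^{-3d}\le P_y[A]\,e^{qu(x-y)^2/2}.
\end{equation}

\emph{Step 1: $u\ge x^{-1/2}$ for small $x$.} Suppose not, and take $y=x^{1/4}$. Then (\ref{eq:transfer}) gives $P_y[A]\ge e^{-q/2}\lambda^{-3d}$. On $A$ we have $N\ge v/q>\kappa/(qx^2)$. So $E_yN$ is at least a constant times $x^{-2}\lambda^{-3d}$. But (\ref{eq:assume}) says that $E_yN=O(\lambda/x)$, a contradiction.

\emph{Step 2: a margin at which the round fails.} Now take $y=\sqrt{\kappa/v}$. Then $y<x$ and $\ln(1/y)=O(\lambda)$. Apply Lemma \ref{lem:wait} under $P_y$, with $M=u/q$. Outside an event of probability $Ce^{-cu/q}$, every checkpoint $s\ge u/q$ with $N>s$ satisfies $N>vs$.

On $A$, let a round of type $(u,v)$ run from $s$ to $t$ draws. Outside the exceptional event, we get first $N>vs\ge t$, and then
\[
N>vt>\frac{uv^2}{q^2}=\frac{\kappa^2u}{q^2y^4}.
\]
By (\ref{eq:assume}) and Markov's inequality,
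\[
P_y[A]\le O(\lambda/u)+Ce^{-cu/q}=O(\lambda/u).
\]

\emph{Step 3: the size of the round.} Substituting in (\ref{eq:transfer}) gives
\[
qu(x-y)^2/2\ge\ln u-O(\ln\lambda).
\]
By Step 1, the right side tends to infinity. Since $0<y<x$, it follows that $u\ge x^{-2}$ for small $x$. The right side is therefore at least $(2-o(1))\lambda$. Using $v=\kappa/y^2$ and $y(x-y)\le x^2/4$, we obtain
\[
uv\ge\frac{(4-o(1))\kappa\lambda}{q\,y^2(x-y)^2}\ge\frac{(64-o(1))\kappa\lambda}{q\,x^4}.
\]
A last round of type $(u,v)$ has $N>uv/q^2$. Summing over the likely types,
\[
E_xN\ge(1-\alpha-o(1))\,64\kappa q^{-3}\lambda x^{-4}.
\]
Let $x\to0$, and then $q\downarrow1$ and $\kappa\uparrow L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper4}]
Fix $q$, and take $n_1\ge3$ large in terms of $\alpha$, $\mu$ and $q$. Assume that $x\le\mu$. We define the rounds on the whole infinite ballot sequence, as though the audit never stopped.

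For $n\ge3$, the function $r(n)$ decreases and $nr(n)$ increases. A long round starting at $s$ has $\min\{r(s),\mu/2\}\le y\le\mu/2$. Because $L\ge\mu^2$, it contains $m\ge4s$ ballots. Every round starting at $s$ ends by $C_0s^2$ draws, where $C_0$ depends only on $\mu$.

\emph{Step 1: a long round meets the stopping condition if its new ballots have sample margin at least $y/\sqrt q$.} At the start of the round $W_s\ge0$, so $\sigma_s\ge e^{-Ls/2}$. Put $w=my/\sqrt q$. Then
\[
P_0[W_m\ge w]\le e^{-my^2/(2q)}\le e^{-qLs/2}.
\]
Since $w\le m\mu/2$, we have $P_\mu[W_m\ge w]\ge\frac12$ for large $n_1$. By monotonicity, a lead of at least $w$ gives $\omega_j\ge\frac12e^{(q-1)Ls/2}$. This is at least $1/\alpha$ for large $n_1$.

\emph{Step 2: accuracy of the sample margin.} For $i=1,2$, let $Z_i$ be the least integer $t\ge n_1$ such that $|W_n/n-x|\le i\,r(n)$ for all $n\ge t$. Apply the maximal inequality on each block $[tq^k,tq^{k+1}]$. For integers $t\ge n_1$, this gives
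\[
P_x[Z_i>t]\le\sum_{k\ge0}2(tq^k)^{-i^2q}=O(t^{-i^2q}).
\]
So $E_xZ_1$ and $E_xZ_2^2$ are bounded uniformly in $x$.

A long round starting at $s\ge Z_2$ has $x\le\hat x+2r(s)\le2\hat x$. Hence $y\ge x/4$, and its growth factor is $O(x^{-2})$.

A long round starting at $s\ge Z_1$ has
\begin{equation}\label{eq:safe}
x\ge\hat x-r(s)\ge\hat x/2\ge\max\{y,r(s)\}.
\end{equation}
Let it end at $t=s+m$. Its new ballots have sample margin at least $x-2tr(t)/m\ge y-3r(t)$. Moreover,
\[
\frac{r(t)^2}{y^2}\le\frac{2\ln(C_0s^2)}{Ls},
\]
which is as small as we wish when $n_1$ is large. By Step 1, this round meets the stopping condition. Thus $N\le N'$, where $N'$ is the end of the first long round that starts at or after $Z_1$.

\emph{Step 3: a bound for every sample.} Let $s_1$ be the first round end at or after $Z_1$. The round ending at $s_1$ is the first round, or starts before $Z_2$, or starts in $[Z_2,Z_1)$. Therefore
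\[
s_1\le n_1+C_0Z_2^2+O(Z_1/x^2).
\]
If $s\ge Z_1$ and $r(s)\le x/3$, then $\hat x\ge2r(s)$, and the next round is long. The inequality $r(s)\le x/3$ holds once $s$ exceeds a constant times $\lambda/x^2$. Short rounds at most double the sample, and $Z_2\le Z_1$. It follows that
\begin{equation}\label{eq:crude}
N'=O\big(x^{-2}(s_1+\lambda/x^2)\big)=O\big(x^{-4}(\lambda+Z_1+Z_2^2)\big).
\end{equation}

\emph{Step 4: typical samples.} Put $s^*=16q^2\lambda/x^2$, so that $2r(ks^*)\sim x/\sqrt k$ for each fixed $k>0$. Let $G$ be the event that $Z_1\le\lambda$ and that $|W_n-nx|\le\lambda^{3/4}/x$ for all $n\le q^3s^*$. By Step 2 and the maximal inequality, $P_x[G]\to1$.

On $G$, we have $s_1=O(\lambda^2)$, and $W_n/n=(1+o(1))x$ uniformly for $n\in[s^*/5,q^3s^*]$. Let $s$ be the start of the round that ends at $N'$. By (\ref{eq:safe}), $r(s)\le x$, and so $s\ge s^*/5$ for small $x$. Every round starting in $[qs^*,q^3s^*]$ is long, and a short round cannot jump over this interval. Hence $s\le q^3s^*$, and $y=(\frac12+o(1))x$. Therefore, on $G$,
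\[
N'\le(1+o(1))\,q^3s^*\cdot\frac{4q^2L}{x^2}=(64q^7L+o(1))\,\lambda x^{-4}.
\]
By (\ref{eq:crude}), the complement of $G$ contributes $o(\lambda x^{-4})$ to $E_xN$. Also, $N=n_1$ with probability tending to $R_1=P_0[J=1]$. Thus
\[
\limsup_{x\downarrow0}\,x^4E_xN/\lambda\le64q^7(1-R_1)L.
\]

\emph{Step 5: the first round.} Given $0<\alpha'<\alpha$, let $\zeta$ be the upper $\alpha'$-quantile of the standard normal distribution. As $n_1\to\infty$, the event $W_{n_1}\ge\zeta\sqrt{n_1}$ has $P_0$-probability tending to $\alpha'$ and $P_\mu$-probability tending to $1$. For large $n_1$, \Prov therefore stops on this event. Hence $R_1\to\alpha$ as $n_1\to\infty$. Choose $q$ close to $1$, and then $n_1$ large.
\end{proof}

\subsection{Proofs for geometric round schedules}
\begin{proof}[Proof of Theorem \ref{thm:geometric}, part 1]
Let $b_-=\liminf b_j$ and $b_+=\limsup b_j$. By Lemma \ref{lem:survive}, it suffices to show that $b_-=b_+=\theta_a$. The same lemma gives $b_-\ge0$, because the risk is less than $1$. By (\ref{eq:belowbravo}), $b_+\le\theta$.

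Write $s=n_{j-1}$. For $-1<y<b_-$, let $A_j(y)$ be the event that $J\ge j$ and $|W_s-ys|\le s^{2/3}$. Its $P_y$-probability tends to $P_y[N=\infty]>0$. On this event, the likelihood ratio of $P_x$ to $P_y$ for the first $s$ ballots is $e^{-s(I_x(y)+o(1))}$. So, as $j\to\infty$,
\begin{equation}\label{eq:tube}
P_x[A_j(y)]=e^{-s(I_x(y)+o(1))}\qquad\text{for }x\in\{0,\mu\}.
\end{equation}

\emph{Step 1: a lower bound on $b_-$.} Take a subsequence with $b_j\to b_-$. Choose $y<b_-<y'<1$ with $y+(a-1)y'>ab_-$. For large $j$ in the subsequence, the audit stops in round $j$ if $A_j(y)$ occurs and the new ballots have sample margin at least $y'$. Hence
\[
R_j\ge e^{-s(I_0(y)+(a-1)I_0(y')+o(1))}.
\]
On the other hand,
\[
R_j\le\alpha S_j\le P_\mu[W_s<b_{j-1}s]\le e^{-s(I_\mu(b_+)-o(1))}.
\]
Letting $y$ and $y'$ tend to $b_-$ gives
\begin{equation}\label{eq:first}
aI_0(b_-)\ge I_\mu(b_+).
\end{equation}
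The right side is at least $I_\mu(\theta)=I_0(\theta)$. The function $I_0(y)/y^2=\sum_{k\ge1}y^{2k-2}/(2k(2k-1))$ increases on $(0,1)$, and $b_-\le\theta$. It follows that
\begin{equation}\label{eq:floor}
b_-\ge\theta/\sqrt a.
\end{equation}

\emph{Step 2: an upper bound on $b_+$.} Since $\mu\le\frac12$, we have $z\le1.1\mu$ and $\theta=(\ln\cosh z)/z\le z/2<2\mu/3$. Also $a-a^{-1/2}\le\frac32(a-1)$. Together with (\ref{eq:floor}), these facts give
\[
b_-+(a-1)\mu>a\theta\ge ab_+.
\]
Choose $y<b_-$ with $y+(a-1)\mu>ab_+$, and take a subsequence with $b_j\to b_+$. Under $P_\mu$, conditionally on $A_j(y)$, the event $W_{n_j}\ge b_jn_j-2$ has probability tending to $1$. \Minerva does not stop at the lead $b_jn_j-2$, so the tail ratio there is less than $1/\alpha$. By (\ref{eq:tube}),
\[
e^{-s(I_\mu(y)+o(1))}\le\alpha^{-1}P_0[W_{n_j}\ge b_jn_j-2]\le e^{-s(aI_0(b_+)-o(1))}.
\]
Letting $y\uparrow b_-$ gives
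\begin{equation}\label{eq:second}
I_\mu(b_-)\ge aI_0(b_+).
\end{equation}

\emph{Step 3: the two limits agree.} We have $I_0'(y)=\artanh y$ and $I_\mu'(y)=\artanh y-z$. Adding (\ref{eq:first}) and (\ref{eq:second}) therefore gives
\begin{equation}\label{eq:integral}
\int_{b_-}^{b_+}\big(z-(a+1)\artanh y\big)\,dy\ge0.
\end{equation}
We show that the integrand is negative. By (\ref{eq:floor}), $\artanh y>\theta/\sqrt a$ on the range of integration, so it suffices to prove $\theta/z\ge\sqrt a/(a+1)$. Since $\ln\cosh z\ge z^2/2-z^4/12$, this follows from
\[
z^2\le\frac{6(\sqrt a-1)^2}{a+1}.
\]
For $a\le2$, the right side is at least $2(a-1)^2/(1+\sqrt2)^2>0.34(a-1)^2$, while $z^2\le0.31(a-1)^2$ by our assumption on $\mu$. For $a>2$, the right side exceeds $0.34$ because it increases with $a$, while $z^2\le0.31$.

Thus (\ref{eq:integral}) forces $b_-=b_+$. By (\ref{eq:first}) and (\ref{eq:second}), their common value is $\theta_a$.
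\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometric}, parts 2 and 3]
If $x>\theta$, then $\sigma_n\to\infty$ almost surely, so both \Prov and \Athena stop.

Let $0<x\le\theta$, and compute the \Prov ratios $\omega_j$ on the whole ballot sequence. Almost surely, the cumulative sample margin and the sample margin within round $j$ both tend to $x$. The $P_\mu$-tail in $\omega_j$ then tends to $1$, and the Cram\'er--Chernoff theorem gives
\[
\frac{\ln\omega_j}{n_{j-1}}\to\big(I_0(x)-I_\mu(x)\big)+(a-1)I_0(x)=aI_0(x)-I_\mu(x).
\]
For $x>\theta_a$ this limit is positive, and \Prov stops.

For $x<\theta_a$ the limit is negative. So there is an $i$ such that, with positive probability, $\omega_j<1/\alpha$ for all $j>i$. Replace the first $n_i$ ballots of such a sequence by loser ballots. This does not increase $\omega_j$ for $j>i$, and it makes $\omega_j\le1$ for $j\le i$. The resulting set of sequences has positive probability, and \Prov stops on none of them. This proves part 2.

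Finally, the condition $\sigma_{n_j}\ge1/\delta$ allows us to take the thresholds of \Athena with $b_j\ge\theta-O(1/n_j)$. Lemma \ref{lem:survive} gives $P_x[N=\infty]>0$ for $0<x<\theta$, which proves part 3.
\end{proof}

\end{document}
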